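\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IN}{\mathbb{N}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\supp}[1]{\langle #1\rangle}
\newcommand{\lin}{\operatorname{span}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title{Orientation and Connectivity Criteria \\ for Asymptotic Consensus on Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the finite-dimensional cones on which Charron-Bost's two criteria for asymptotic consensus remain valid when stochastic matrices are replaced by Markov operators, assuming self-loops, lower bounds on positive weights, and bounded delays.
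The orientation criterion is valid on every cone.
The connectivity criterion is valid for all numbers of agents if and only if each exposed face has a unique complement relative to the unit, and it is valid for every unit if and only if the face lattice is modular.
Thus it holds for positive semidefinite matrices, with no common invariant state and no bound on intercommunication intervals, but fails with two agents on every polyhedral cone that is not simplicial.
\end{abstract}

\section{Asymptotic consensus in an ordered vector space}\label{sec:intro}

Consider a group of agents, each of which repeatedly replaces its value by an average of values held recently by its neighbors.
When values are real numbers, Charron-Bost~\cite{CB13} gave two criteria for convergence to a common limit.
In her \emph{coordinated model}, each communication graph has a node that can be reached from all the others.
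In her \emph{decentralized model}, each graph is a disjoint union of strongly connected graphs, and the edges that recur forever connect the system.
An agent may then remain isolated for arbitrarily long periods.

Averaging makes sense in any ordered vector space, where it is performed by the positive maps that fix a given unit.
For Hermitian matrices, these maps include the quantum channels acting on observables.
Both criteria can be stated in this generality, because both are statements about invariant distributions: the first says that each matrix has only one, and the second that each matrix has one with full support.
We therefore ask: \emph{on which cones are the two criteria true?}

The answer separates the two models, although their scalar proofs have a common core.
The first criterion needs nothing from the cone.
The second depends on a fact that goes unnoticed in the scalar case, namely that a set of agents has only one complement.
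We show that the analogous property of the cone is both necessary and sufficient.

\subsection{The agreement algorithm on a cone}

Let $V\neq\{0\}$ be a finite-dimensional real vector space.
By a \emph{cone} we mean a closed convex cone $K\subseteq V$ that has nonempty interior and contains no line, and we write $x\leq y$ when $y-x\in K$.
A \emph{unit} is an interior point $u$ of $K$.
Given a unit, an \emph{effect} is a vector $f$ with $0\leq f\leq u$.
A linear form is \emph{positive} if it is nonnegative on $K$, and \emph{faithful} if it is strictly positive on $K\setminus\{0\}$.
A \emph{state} is a positive form with value $1$ at $u$.
A \emph{Markov operator} is a linear map $T$ with $TK\subseteq K$ and $Tu=u$.
A state $\omega$ is \emph{invariant} under $T$ if $\omega T=\omega$, and a set $F$ is \emph{invariant} if $TF\subseteq F$.

Each of $N$ agents holds a vector $x_i(t)\in V$, which evolves according to
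\begin{equation}\label{eq:alg}
x_i(t+1)=\sum_{j=1}^N A_{ij}(t)\,x_j(\tau_{ij}(t))\enspace .
\end{equation}
The weights $A_{ij}(t)$ are linear maps of $V$.
They are the blocks of an operator $A(t)$ on $V^N$, a space that we equip with the cone $K^N$ and the unit $\uu=(u,\dots,u)$.
Our standing assumptions are the following.
\begin{description}
\item[A1:] Every $A(t)$ is a Markov operator.
\item[A2:] There is $\alpha>0$ such that $A_{ii}(t)x\geq\alpha x$ for all $i$, all $t$, and all $x\in K$.
\item[A3:] For each $x\in K$ and each state $\omega$ on $V$, the nonzero numbers of the form $\omega(A_{ij}(t)x)$ have a positive lower bound, which may depend on $x$ and $\omega$.
\item[B:] There is an integer $\Delta\geq1$ such that $\max(0,t-\Delta+1)\leq\tau_{ij}(t)\leq t$ and $\tau_{ii}(t)=t$ for all $i,j,t$.
\end{description}
For $V=\IR$, these are together equivalent to assumptions A and B of~\cite{CB13}.
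Assumption A3 holds whenever $A(t)$ takes finitely many values.
It also holds when all weights are combinations of finitely many fixed positive maps, with time-varying coefficients in $\{0\}\cup[\alpha,1]$.

We say that the algorithm \emph{achieves asymptotic consensus} if every solution $x=(x_1,\dots,x_N)$ of~(\ref{eq:alg}) converges to a multiple of $\uu$.

\subsection{The coordinated and decentralized models on a cone}

A \emph{face} of $K$ is a convex subcone $F\ni0$ such that $0\leq x\leq y\in F$ implies $x\in F$.
It is \emph{exposed} if it equals $Z(a)=\{x\in K\mid a(x)=0\}$ for some positive form $a$.
The \emph{trivial} faces $\{0\}$ and $K$ are exposed.
The (exposed) faces of $K^N$ are the products of (exposed) faces of $K$.
We consider three conditions.
\begin{description}
\item[C:] Every $A(t)$ has exactly one invariant state.
\item[D1:] For every $t$, no nontrivial exposed face of $K^N$ is invariant under all $A(s)$ with $s\geq t$.
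\item[D2:] Every $A(t)$ has a faithful invariant state.
\end{description}
The state in D2 may vary arbitrarily with $t$.
The \emph{coordinated model} consists of A, B and C, and the \emph{decentralized model} of A, B, D1 and D2.
When $V=\IR$, a face of $K^N$ is given by a set of agents, and it is invariant exactly when this set has no incoming edge.
The three conditions then coincide with their namesakes in~\cite{CB13}.

\begin{theorem}\label{thm:coord}
For every cone and every unit, the algorithm achieves asymptotic consensus in the coordinated model.
\end{theorem}

Call two exposed faces $F$ and $G$ \emph{complements} of each other if
$$F\cap G=\{0\}\quad\mbox{and}\quad u\in F+G\enspace .$$
We will see that every exposed face has a complement.
The decentralized model is governed by the following condition on the pair $(K,u)$.
\begin{description}
\item[U:] Every exposed face of $K$ has only one complement.
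\end{description}

\begin{theorem}\label{thm:decent}
For a cone $K$ with unit $u$, the following are equivalent.
\begin{enumerate}
\item The algorithm achieves asymptotic consensus in the decentralized model, for all $N$ and $\Delta$.
\item It does so whenever $N=2$, $\Delta=1$, and $A(t)$ takes at most four values.
\item Condition U holds.
\end{enumerate}
\end{theorem}

In the scalar case, solutions still converge if D1 is dropped, although the agents may split into clusters.
On a cone, this requires a condition that is strictly stronger than U.
\begin{description}
\item[S:] Among the effects that belong to any given face $F$ of $K$, there is a greatest one, denoted $p_F$.
\end{description}

\begin{theorem}\label{thm:conv}
Assumptions A, B and D2 force all solutions to converge, for all $N$ and $\Delta$, if and only if $(K,u)$ satisfies S.
In that case, the limit of each solution is fixed by $A(t)$ for all large~$t$.
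\end{theorem}

\subsection{Some consequences}

Conditions U and S depend on the unit.
Requiring them for all units gives a purely combinatorial property of the cone.
Write $F\vee H$ for the smallest face containing $F$ and $H$, and recall that the face lattice is \emph{modular} if $G\cap(F\vee H)=(G\cap F)\vee H$ whenever $H\subseteq G$.
A cone is \emph{simplicial} if it is generated by a basis.

\begin{theorem}\label{thm:geom}
(a) A cone satisfies U for every unit if and only if it satisfies S for every unit, and this happens if and only if its face lattice is modular.

(b) A polyhedral cone satisfies U for some unit if and only if it is simplicial.
\end{theorem}

So the connectivity criterion has no polyhedral extension beyond the orthant, but it does have a noncommutative one.
A face of the positive semidefinite cone consists of the matrices whose range lies in a given subspace, and for $u=I$ the orthogonal projection on that subspace is its greatest effect.
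Hence S holds.
The case $N=1$ already gives the following statement, in which $T^*$ is the adjoint for the trace pairing.

\begin{corollary}\label{cor:quantum}
Let $T_1,\dots,T_r$ be positive unital maps of the Hermitian $d\times d$ matrices, with $T_k(x)\geq\alpha x$ for some $\alpha>0$, all $k$, and all $x\geq0$.
Suppose that each $T_k^*$ fixes a positive definite matrix, which may depend on $k$.
\begin{enumerate}
\item For every sequence of indices $(k_t)$, the products $T_{k_t}\cdots T_{k_0}$ converge.
\item If every index occurs infinitely often, and $0$ and $I$ are the only orthogonal projections fixed by all the $T_k$, then $T^*_{k_t}\cdots T^*_{k_0}(\sigma-\sigma')\to0$ for all density matrices $\sigma,\sigma'$.
\end{enumerate}
\end{corollary}

For instance, a faithful conditional expectation of a matrix algebra onto a unital $*$-subalgebra has finite index, and A2 is then the Pimsner--Popa inequality; see~\cite{Wat90}.
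Thus finitely many such expectations, applied successively in any order, always converge, even if no state is preserved by all of them.

\subsection{Related work}

For $V=\IR$, Theorem~\ref{thm:coord} and the sufficiency part of Theorem~\ref{thm:decent} are the two main theorems of~\cite{CB13}.
Convergence with unbounded intercommunication intervals was proved for symmetric graphs in~\cite{Mor05,Lor05,BHOT05}, and for completely reducible graphs without delays by Hendrickx and Tsitsiklis~\cite{HT13} and by Touri and Nedi\'c~\cite{TN11}.
Extensions include~\cite{Now13,BM13,PCC19}.
All of these works concern the orthant.
We borrow from~\cite{CB13} the plan of following a growing support and exploiting the periods when it is stationary.
We borrow from the counterexample of~\cite{BHOT05} the use of long blocks with summable errors.

Consensus on the positive semidefinite cone was introduced by Sepulchre, Sarlette and Rouchon~\cite{SSR10}.
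Reeb, Kastoryano and Wolf~\cite{RKW11} and Gaubert and Qu~\cite{GQ13} extended Dobrushin's coefficient to general cones.
Their results give convergence once suitable products are known to contract.
In the decentralized model, the difficulty is precisely to obtain such a contraction for products of unbounded length.
Quantum channels that share a faithful invariant state are nonexpansive for a common Euclidean norm, and one can then use alternating projections~\cite{TZJV18} or paracontractions~\cite{EKN90}.
Corollary~\ref{cor:quantum} dispenses with the shared state.
We know of no earlier characterization of the cones on which the connectivity criterion holds.

Greatest effects appear as projective units in the spectral theory of Alfsen and Shultz~\cite{AS03}.
For matrices and an arbitrary unit, they are the shorted operators of Krein and of Anderson and Trapp~\cite{AT75}.
Cones with modular face lattices were studied by Barker~\cite{Bar81} and by Labardini-Fragoso, Neumann-Coto and Takane~\cite{LNT12}.
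They include the strictly convex cones, the real, complex and quaternionic positive semidefinite cones, and direct sums of these.
The polyhedral ones were known to be simplicial; Theorem~\ref{thm:geom}(b) reaches this conclusion from a single unit.

\section{Complements of faces}\label{sec:faces}

This section collects the geometric facts on which the convergence proofs rest.
An intersection of exposed faces is exposed.
Hence each $x\in K$ lies in a smallest exposed face $\supp{x}$, which we call its \emph{support}.
A positive form that vanishes at $x$ vanishes on $\supp{x}$.
Note also that if $u\in F+G$, then no state vanishes on both $F$ and $G$.

\subsection{Existence and invariance}

\begin{lemma}\label{lem:exist}
Let $F$ be a face, let $\varphi$ be a linear form that is strictly positive on $F\setminus\{0\}$, and let $f$ maximize $\varphi$ over the effects in $F$.
There is a positive form $b$ with $b(u-f)=0$ and $b\geq\varphi$ on~$F$.
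In particular, if $F$ is exposed, then $Z(b)$ is a complement of $F$.
\end{lemma}

\begin{proof}
The convex set $\{(u-x,\varphi(x)-\varphi(f))\mid x\in F\}$ does not meet $\operatorname{int}K\times(0,\infty)$.
By separation, there are a positive form $b$ and a number $s\geq0$, not both zero, such that
$$b(u-x)+s\big(\varphi(x)-\varphi(f)\big)\leq0\quad\mbox{for all }x\in F\enspace .$$
If $s=0$, then $x=0$ gives $b(u)=0$, so $b=0$.
We may therefore take $s=1$.
Letting $x$ go to infinity along rays shows that $b\geq\varphi$ on $F$, and $x=f$ gives $b(u-f)=0$.
\end{proof}

The next lemma shows that D2 is a form of complete reducibility on every cone.

\begin{lemma}\label{lem:reducible}
A Markov operator $T$ has a faithful invariant state if and only if each of its invariant exposed faces has an invariant complement.
\end{lemma}

\begin{proof}
The powers of $T$ map effects to effects, so they are bounded.
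Their Ces\`aro means thus converge to a Markov projection $\Pi$ onto $V_0=\ker(T-I)$.
We have $\Pi T=\Pi$, and every face or state invariant under $T$ is invariant under $\Pi$.

Let $\rho$ be a faithful invariant state and $F$ an invariant exposed face.
Apply Lemma~\ref{lem:exist} in $V_0$ to the cone $K\cap V_0$, the face $F\cap V_0$ and the form $\rho$, obtaining $f$ and $b$.
The exposed face $G=Z(b\Pi)$ is invariant and contains $u-f$.
For $x\in F$, we have $b(\Pi x)\geq\rho(\Pi x)=\rho(x)$, so $F\cap G=\{0\}$.

Conversely, let $\omega$ be a faithful state, and let $G$ be an invariant complement of the invariant face $F=Z(\omega\Pi)$.
Since $\Pi$ vanishes on $F$ and $u\in F+G$, we get $u=\Pi u\in G$.
Hence $G=K$ and $F=\{0\}$, that is, the invariant state $\omega\Pi$ is faithful.
\end{proof}

\subsection{Unique complements}

Under U, we denote the complement of $F$ by $F^c$, so that $(F^c)^c=F$.

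\begin{lemma}\label{lem:max}
Assume U. If a linear form $\psi$ is nonnegative on an exposed face $F$, then its maximum over the effects in $F$ is attained at some $f$ with $u-f\in F^c$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:exist} to $\psi+\varepsilon\rho$, with $\rho$ faithful, and take a limit point of the maximizers as $\varepsilon\to0$.
\end{proof}

We can now recognize full support in $F$ by means of the states that vanish on $F^c$.

\begin{lemma}\label{lem:detect}
Assume U, and let $x$ belong to an exposed face $F$.
Then $\supp{x}=F$ if and only if $\omega(x)>0$ for every state $\omega$ that vanishes on $F^c$.
\end{lemma}

\begin{proof}
We first show that complementation reverses inclusion.
Let $H\subseteq F$ be exposed and write $H^c=Z(b)$.
Since $u\in H+H^c$, the maximum of $b$ over the effects in $F$ is $b(u)$.
Lemma~\ref{lem:max} then gives $f\in F$ with $u-f\in F^c\cap H^c$.
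So $F^c\cap H^c$ is a complement of $F$, and U yields $F^c\subseteq H^c$.

If $\supp{x}=F$, then no state vanishes both at $x$ and on $F^c$.
Conversely, suppose that there is no such state, and let $H=F\cap\supp{x}^c$.
By the first paragraph, $H^c$ contains $F^c$ and $\supp{x}$.
Thus no state vanishes on $H^c$, which means that $H^c=K$ and $H=\{0\}$.
As $u\in F+\supp{x}^c$, the face $F$ is a complement of $\supp{x}^c$.
Therefore $F=\supp{x}$.
\end{proof}

\begin{proposition}\label{pro:S}
The following conditions on $(K,u)$ are equivalent.
\begin{enumerate}
\item S holds.
\item U holds, and for each exposed face $F$ there is only one $f\in F$ with $u-f\in F^c$.
\item U holds, and all faces are exposed.
\end{enumerate}
When they hold, the vector $f$ in (2) is $p_F$.
\end{proposition}

\begin{proof}
Assume (1), let $G$ be a complement of $F$, and write $u=f+g$ with $f\in F$ and $g\in G$.
Then $0\leq p_F-f\leq g$, so $p_F-f\in F\cap G$ and $f=p_F$.
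By symmetry, $g=p_G$.
Hence $G$ is the face generated by $u-p_F$, and (2) follows.

Assume (2).
By Lemma~\ref{lem:max}, the vector $f$ maximizes every positive form over the effects in $F$.
So each exposed face $F$ has a greatest effect $p_F$.
Now let $x$ be any effect and let $F=\supp{x}$.
No state takes the value $1$ at the effect $p_F-x$, since it would vanish at $x$ but not at $p_F$.
By compactness, $p_F-x\leq\theta u$ for some $\theta\in(0,1)$.
Then $(p_F-x)/\theta$ is an effect in $F$, whence $x\geq(1-\theta)p_F$.
The face generated by $x$ is therefore $F$.
Every face is generated by one effect, so all faces are exposed, and both (1) and (3) hold.

Assume (3), and consider the compact convex set $D=\{f\in F\mid u-f\in F^c\}$.
For $f\in D$, the faces $\supp{f}$ and $\supp{u-f}$ are complements of $F^c$ and $F$ respectively, so they equal $F$ and $F^c$.
As all faces are exposed, $f$ and $u-f$ lie in the relative interiors of $F$ and $F^c$.
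Any nondegenerate segment in $D$ can thus be prolonged within $D$.
By compactness, $D$ is a single point, which is (2).
\end{proof}

Complements and greatest effects in $K^N$ are computed coordinate by coordinate.
Hence U and S pass from $(K,u)$ to $(K^N,\uu)$.

\section{Convergence and divergence on a cone}\label{sec:proofs}

We now prove Theorems~\ref{thm:coord}--\ref{thm:conv}.
A cone may have infinitely many faces, and a vector has no smallest positive entry to keep track of.
We therefore work with the supports of the limit points of a solution.
Section~\ref{sec:limit} contains two lemmas on them, which settle the coordinated model in Section~\ref{sec:coord}.
Section~\ref{sec:decent} proves that U and S are sufficient, and Section~\ref{sec:nec} that they are necessary.

\subsection{Supports of limit points}\label{sec:limit}

We assume A and B, and we let $x$ satisfy~(\ref{eq:alg}) from some time on.
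Put $W(t)=\{t-\Delta+1,\dots,t\}$.
For an exposed face $H\neq K^N$, let $m_H(y)$ and $M_H(y)$ be the minimum and the maximum of $\omega(y)$ over the states on $V^N$ that vanish on $H$.

\begin{lemma}\label{lem:mono}
If $H$ is invariant under $A(t)$, then
$$m_H(x(t+1))\geq\min_{s\in W(t)}m_H(x(s))\quad\mbox{and}\quad M_H(x(t+1))\leq\max_{s\in W(t)}M_H(x(s))\enspace .$$
\end{lemma}

\begin{proof}
Write $H=H_1\times\dots\times H_N$, and let $\omega(y)=\sum_i\omega_i(y_i)$ be a state vanishing on $H$.
Since $A_{ij}(t)H_j\subseteq H_i$, each of the positive forms $y\mapsto\omega_i(A_{ij}(t)y_j)$ vanishes on $H$.
Their values at $\uu$ add up to $1$.
By~(\ref{eq:alg}), $\omega(x(t+1))$ is thus a convex combination of numbers $\omega'(x(s))$, where $s\in W(t)$ and $\omega'$ is a state vanishing on $H$.
\end{proof}

The case $H=\{0\}$ shows that $x$ is bounded and that the monotone limits
$$m=\lim_{t\to\infty}\ \min_{s\in W(t)}m_{\{0\}}(x(s))\enspace,\qquad M=\lim_{t\to\infty}\ \max_{s\in W(t)}M_{\{0\}}(x(s))$$
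exist.
Both $x-m\uu$ and $M\uu-x$ are solutions whose limit points lie in $K^N$.

\begin{lemma}\label{lem:growth}
Suppose that all limit points of $x$ lie in $K^N$, and let $t_k\to\infty$.
After passing to a subsequence, the limits $y(s)=\lim_kx(t_k+s)$ exist for all $s\in\mathbb{Z}$, and:
\begin{enumerate}
\item $\supp{y(s)}\subseteq\supp{y(s+1)}$;
\item if $\supp{y(r)}=F$ for all $r\in W(s)\cup\{s+1\}$, then $F$ is invariant under $A(t_k+s)$ for all large $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
By diagonal extraction, we may assume that for every $s$ the vectors $x(t_k+s)$, the operators $A(t_k+s)$ and the delays at time $t_k+s$ converge.
Calling $B(s)$ the limit operator, we obtain
$$y_i(s+1)=\sum_jB_{ij}(s)\,y_j(r_{ij})\enspace,\qquad r_{ij}\in W(s),\quad r_{ii}=s\enspace .$$
All terms lie in $K$, so A2 gives $y(s+1)\geq\alpha y(s)$.
This proves (1).

For (2), write $F=\prod_iF_i$ with $F_i=Z(a_i)$.
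Since $a_i(y_i(s+1))=0$, each of the numbers $a_i\big(A_{ij}(t_k+s)\,y_j(r_{ij})\big)$ tends to $0$.
By A3, it equals $0$ for large $k$.
The positive form $a_iA_{ij}(t_k+s)$ then vanishes on $\supp{y_j(r_{ij})}=F_j$, which means that $A_{ij}(t_k+s)F_j\subseteq F_i$.
\end{proof}

\subsection{The coordinated model}\label{sec:coord}

Suppose that $m<M$, and normalize the solution so that $m=0$ and $M=1$.
Apply Lemma~\ref{lem:growth} to $x$ and to $\uu-x$ along a common sequence.
By finite dimension, the supports of $y(s)$ and $\uu-y(s)$ are eventually equal to fixed faces $F$ and $G$, and these are both invariant under some operator $A(t)$.

Every window $W(s)$ contains a time $r$ with $m_{\{0\}}(y(r))=0$, so $F\neq K^N$.
Likewise $G\neq K^N$.
The states that vanish on $F$ form a nonempty compact convex set, which is stable under $\omega\mapsto\omega A(t)$ and so contains an invariant state.
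The same holds for $G$.
The two states differ because $\uu\in F+G$, and this contradicts C.
Hence $m=M$, which proves Theorem~\ref{thm:coord}.

\subsection{The decentralized model}\label{sec:decent}

The danger in this model is that a solution may slide towards a smaller face during a long period in which its support is invariant.
Uniqueness of complements prevents this.

\begin{proposition}\label{pro:key}
Assume A, B, D2 and U, and suppose that all limit points of $x$ lie in $K^N$.
Then they all have the same support $F$, and both $F$ and $F^c$ are invariant under $A(t)$ for all large $t$.
\end{proposition}

\begin{proof}
Let $F$ be maximal among the supports of the limit points.
There is nothing to prove if $F=\{0\}$, so we assume that $G=F^c$ differs from $K^N$.
If $F=K^N$, the statements about $M_F$ below are to be omitted.

By Lemma~\ref{lem:growth}(1) and maximality, we can choose $t_k\to\infty$ so that the limits $y(s)$ have support $F$ for all $s>-\Delta$.
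By Lemma~\ref{lem:detect}, after discarding finitely many $k$, there are $\gamma>0$ and $\varepsilon_k\to0$ such that
\begin{equation}\label{eq:trap}
m_G(x(t))\geq\gamma\quad\mbox{and}\quad M_F(x(t))\leq\varepsilon_k
\end{equation}
for all $t\in W(t_k)$.
Let $r_k$ be the first time $t\geq t_k$ at which $F$ is not invariant under $A(t)$, with $r_k=\infty$ if there is none.
Lemma~\ref{lem:growth}(2) gives $r_k-t_k\to\infty$.

For $t_k\leq t<r_k$, Lemma~\ref{lem:reducible} provides a complement of $F$ that is invariant under $A(t)$.
By U, this complement is $G$, whatever $t$ may be.
Lemma~\ref{lem:mono} therefore extends~(\ref{eq:trap}) to all times $t$ with $t_k\leq t\leq r_k$.
This has the following consequence:
\begin{quote}
$(*)$ If $(s_k)$ is a sequence of times with $t_k\leq s_k\leq r_k$ for large $k$, then every limit point $z$ of $(x(s_k))$ has support $F$.
\end{quote}
Indeed, $z\in K^N$ and $M_F(z)\leq0$ imply $z\in F$.
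Then $m_G(z)\geq\gamma$ implies $\supp{z}=F$, by Lemma~\ref{lem:detect}.

Suppose that all the $r_k$ are finite, and apply Lemma~\ref{lem:growth} along $(r_k)$, obtaining limits $y'(s)$.
They have support $F$ for $s\leq0$ by $(*)$, and for $s=1$ by maximality.
So $F$ is invariant under some $A(r_k)$, contrary to the definition of $r_k$.

Thus $r_k=\infty$ for some $k$, and hence for all large $k$.
This proves the invariance of $F$ and $G$.
It also shows that $(*)$ applies to every limit point of $x$.
\end{proof}

We deduce the implication $(3)\Rightarrow(1)$ of Theorem~\ref{thm:decent} by applying the proposition to $x-m\uu$.
One of the limit points of this solution is annihilated by a state, so $F\neq K^N$.
Condition D1 leaves only $F=\{0\}$, and so $x(t)\to m\uu$.
The implication $(1)\Rightarrow(2)$ is trivial.

For the sufficiency in Theorem~\ref{thm:conv}, assume S.
Then U holds and all faces are exposed, by Proposition~\ref{pro:S}.
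Subtracting $m\uu$, we may suppose that the compact set $\Lambda$ of limit points lies in $K^N$.
We argue by induction on the dimension of their common support $F$, the case $F=\{0\}$ being clear.

For large $t$, we have $A(t)p_F\in F$ and $\uu-A(t)p_F=A(t)(\uu-p_F)\in F^c$.
Proposition~\ref{pro:S} then gives $A(t)p_F=p_F$.
Let $\lambda$ be the largest number such that $\Lambda-\lambda p_F\subseteq F$.
The sequence $x-\lambda p_F$ satisfies~(\ref{eq:alg}) from some time on.
By the maximality of $\lambda$, one of its limit points lies in a proper face of $F$, and this face is exposed.
So the common support of its limit points has smaller dimension than $F$.
By induction, $x-\lambda p_F$ converges to a vector fixed by $A(t)$ for all large $t$, and the same is then true of $x$.

\subsection{Necessity of the conditions}\label{sec:nec}

We first extract a numerical gap from the failure of U.

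\begin{lemma}\label{lem:leak}
If U fails, there exist states $a,b,b'$ and effects $f,f'$ such that $a+b$ and $a+b'$ are faithful, and
$$a(f)=a(f')=0\enspace,\qquad b(f)=b'(f')=1\enspace,\qquad b'(f)<1\enspace .$$
\end{lemma}

\begin{proof}
Suppose that there are no such states and effects.
We claim that:
\begin{quote}
$(**)$ If $G$ and $G'$ are complements of $F$, and $u=f+g$ with $f\in F$ and $g\in G$, then $g\in G'$.
\end{quote}
This is clear if $F$ is trivial, since its complement is then unique.
Otherwise, $G$ and $G'$ are nontrivial too, and we can write $F=Z(a)$, $G=Z(b)$, $G'=Z(b')$ with states $a,b,b'$.
Choose $f'\in F$ with $u-f'\in G'$.
All requirements of the lemma other than the last one are met, so $b'(f)=1$, as claimed.

As U fails, some exposed face $F$ has complements $G$ and $G'=Z(b')$ with $G\not\subseteq G'$.
Apply Lemma~\ref{lem:exist} to $G$ and to $b'+\varepsilon\rho$, with $\rho$ faithful and $\varepsilon>0$ small.
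We obtain $g\in G$ such that $b'(g)>0$ and $u-g$ lies in some complement of $G$.
Since $F$ is also a complement of $G$, $(**)$ gives $u-g\in F$.
A second application of $(**)$ gives $g\in G'$, which contradicts $b'(g)>0$.
\end{proof}

Suppose that U fails.
With the data of Lemma~\ref{lem:leak} and a faithful state $\rho$, define four operators on $V^2$ by
\begin{align*}
(Ey)_i&=a(y_i)(u-f)+b(y_i)f\enspace, & (Ry)_i&=\rho(y_i)u\enspace,\\
(E'y)_i&=a(y_i)(u-f')+b'(y_i)f'\enspace, & (Xy)_i&=a(y_i)(u-f)+\tfrac12\big(b(y_1)+b(y_2)\big)f\enspace .
\end{align*}
Each is an idempotent Markov operator that preserves a faithful form $y\mapsto c(y_1)+c(y_2)$.
Here $c=a+b$ for $E$ and $X$, $c=a+b'$ for $E'$, and $c=\rho$ for $R$.
For $P\in\{E,E',R,X\}$, let $\bar P=(I+P)/2$, so that $\bar P^n\to P$.
Any sequence of the four operators $\bar P$ satisfies A and D2.

Such a sequence also satisfies D1 if $\bar R$ and $\bar X$ occur infinitely often.
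Indeed, a face invariant under $\bar P$ is invariant under $P$.
Invariance under $R$ forces each factor of the face to be $\{0\}$ or $K$, and neither $\{0\}\times K$ nor $K\times\{0\}$ is invariant under $X$.

Now let $z=(0,u)$ and $\theta=b(f')b'(f)<1$.
Then $Rz=z$, and
$$(EE')^nXz=\big(\tfrac12\theta^nf,\ u-\tfrac12\theta^nf\big)\longrightarrow z\enspace .$$
In words, the two agents exchange information through $X$, and then each of them erases what it has learned by local operations.

We measure distances with the norm $\lVert y\rVert=\max_\omega|\omega(y)|$, where $\omega$ ranges over the states.
Markov operators are nonexpansive for it, and $\lVert Xz-z\rVert=1/2$.
Replace each factor $P$ of $(EE')^nXR$, for a large $n$, by a high power of $\bar P$.
For any $\varepsilon>0$, this gives a finite sequence containing all four operators that takes $z$ first to within $\varepsilon$ of $Xz$, and finally to within $\varepsilon$ of $z$.
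Concatenate such sequences, with errors of total sum less than $1/8$.
The solution starting at $z$ then comes within $1/8$ of each of $z$ and $Xz$ infinitely often, so it diverges.
This completes the proof of Theorem~\ref{thm:decent}.

For Theorem~\ref{thm:conv}, it remains to treat the case where U holds and S fails.
By Proposition~\ref{pro:S}, there are nontrivial complements $F=Z(a)$ and $F^c=Z(b)$, with $a,b$ states, and distinct $f,f'\in F$ such that $u-f$ and $u-f'$ lie in $F^c$.
Define $E$ and $E'$ as above, with $b'=b$.
Then $E'(f,f)=(f',f')$ and $E(f',f')=(f,f)$.
Alternating sufficiently long blocks of $\bar E$ and $\bar E'$ produces a divergent solution, under A, B and D2.

\section{Generalizations and remarks}

We first relax conditions C and D2, and then derive a uniform contraction that applies to products taken in either order.
Next we prove Theorem~\ref{thm:geom}.
We end with three examples that mark the limits of our statements.

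\subsection{Conditions on products of bounded length}

As in~\cite{CB13}, one may impose C or D2 only on the products $A(t+\Phi-1)\cdots A(t)$, for a fixed $\Phi$ and all large $t$.
Theorems~\ref{thm:coord}--\ref{thm:conv} remain true.

To see this, observe that by A2 such a product dominates, on $K^N$, each of its factors multiplied by $\alpha^{\Phi-1}$.
So a face is invariant under the product if and only if it is invariant under every factor.
In Section~\ref{sec:coord}, Lemma~\ref{lem:growth} makes $F$ and $G$ invariant under $\Phi$ consecutive operators at arbitrarily late times, and the argument applies to their product.
In Section~\ref{sec:decent}, D2 served only to show that $G$ is invariant under $A(t)$ for $t_k\leq t<r_k$.
Since $r_k-t_k\to\infty$, this interval is a union of intervals of $\Phi$ consecutive times when $k$ is large, and Lemma~\ref{lem:reducible} applies to the corresponding products.

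\subsection{Uniform contraction}

Let $\lVert x\rVert_\bot=\max_\omega\omega(x)-\min_\omega\omega(x)$, where $\omega$ ranges over the states.
This extends the seminorm used in~\cite{CB13}; see~\cite{GQ13}.
The induced seminorm on Markov operators is submultiplicative and at most~$1$.
Given a finite set $\mathcal M$ of operators, we call a product of its members \emph{complete} if each member occurs in it.
A complete product may be arbitrarily long.

\begin{proposition}\label{pro:uniform}
Assume U. Let $\mathcal M$ be a nonempty finite set of Markov operators on $V$ that satisfy A2 and D2 (with $N=1$) and have no common nontrivial invariant exposed face.
Then there is $n$ such that $\lVert Q_1\cdots Q_n\rVert_\bot\leq1/2$ for all complete products $Q_1,\dots,Q_n$.
\end{proposition}

\begin{proof}
The closure $\Sigma$ of the set of complete products is a compact semigroup.
Let $Q\in\Sigma$ and $\varepsilon>0$, and for $k\geq1$ choose a complete product $Q_k$ within $\varepsilon2^{-k}$ of $Q$ in operator norm.
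Then $Q_k\cdots Q_1$ stays within $\varepsilon$ of $Q^k$, and its seminorm tends to $0$ by Theorem~\ref{thm:decent}.
As $\varepsilon$ is arbitrary, $\lVert Q^k\rVert_\bot\to0$.

If the proposition is false, then for each $n$ there are complete products $Q_1,\dots,Q_n$ whose prefixes $Q_1\cdots Q_l$ all have seminorm greater than $1/2$.
By compactness, the least distance between two of these $n$ prefixes tends to $0$ as $n\to\infty$.
In the limit, we obtain $P,Q\in\Sigma$ with $PQ=P$ and $\lVert P\rVert_\bot\geq1/2$.
But $\lVert P\rVert_\bot=\lVert PQ^k\rVert_\bot\leq\lVert Q^k\rVert_\bot\to0$, a contradiction.
\end{proof}

The first part of Corollary~\ref{cor:quantum} is a case of Theorem~\ref{thm:conv}.
For the second, let $F$ be a face invariant under all the $T_k$.
Then $T_kp_F\leq p_F$, and a faithful invariant state turns this inequality into an equality.
So $F$ is trivial.
Proposition~\ref{pro:uniform} now gives $\lVert T_{k_0}\cdots T_{k_t}\rVert_\bot\to0$, and taking adjoints concludes the proof.

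\subsection{Modular and polyhedral cones}

We prove Theorem~\ref{thm:geom} in three steps.
Recall that S implies U.

\begin{lemma}
If U holds for every unit, then so does S.
\end{lemma}

\begin{proof}
Let $F$ and $G$ be complements for a unit $u$.
They are then complements for every unit in $F+G$.
By Proposition~\ref{pro:S}, it suffices to show that $L=\lin F\cap\lin G$ is zero.

Suppose not, and choose $f$ and $g$ in the relative interiors of $F$ and $G$.
Since $F$ contains no line, there is $d\in L$ such that $x=f+d$ lies on the relative boundary of $F$.
Let $\psi$ be a linear form, nonnegative on $F$, with $\psi(x)=0<\psi(f)$.
For small $\varepsilon>0$, the unit $\varepsilon f+g=\varepsilon x+(g-\varepsilon d)$ belongs to $\supp{x}+G$.
Condition U for this unit gives $\supp{x}=F$.

The closed convex set $G\cap(g+L)$ is compact, because its recession cone $G\cap L$ is contained in $G\cap F=\{0\}$.
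Let $g_1$ minimize $\psi$ on it, and put $v=x+g_1$.
A positive form that vanishes at $v$ vanishes at $g_1$ and on $F$, hence on $L$, hence at $g$ and on $G$, and so it is zero.
Thus $v$ is a unit.

A small positive multiple of $f$ lies below $v$.
Lemma~\ref{lem:max}, applied with the unit $v$, therefore gives $f'\in F$ with $\psi(f')>0$ and $v-f'\in G$.
Then $x-f'=(v-f')-g_1$ belongs to $L$, so $v-f'\in G\cap(g+L)$.
However, $\psi(v-f')=\psi(g_1)-\psi(f')<\psi(g_1)$, a contradiction.
\end{proof}

\begin{lemma}
Condition S holds for every unit if and only if the face lattice is modular.
\end{lemma}

\begin{proof}
Assume S for every unit, and let $F,G,H$ be faces with $H\subseteq G$.
Choose $f$ and $h$ in the relative interiors of $F$ and $H$.
For $\varepsilon>0$, the face $G$ has a greatest element below the unit $f+h+\varepsilon u$.
A limit point $p$ of these elements, as $\varepsilon\to0$, is the greatest element of $G$ below $f+h$.
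We have $0\leq p-h\leq f$ and $p-h\leq p$, so $p-h\in G\cap F$ and $p\in(G\cap F)\vee H$.
Every element of $G\cap(F\vee H)$ has a positive multiple below $f+h$, hence below $p$.
Thus $G\cap(F\vee H)\subseteq(G\cap F)\vee H$.
The reverse inclusion always holds.

Conversely, assume modularity, and fix a unit $u$ and a face $F$.
Write $[y]$ for the face generated by $y$.
By compactness, each effect in $F$ lies below a maximal one, so we must show that two maximal effects $f,f'$ of $F$ are equal.
Maximality gives $F\cap[u-f']=\{0\}$.
If $y\in F$ and $y+(u-f')$ is a unit, it follows that
$$F=F\cap\big([u-f']\vee[y]\big)=\big(F\cap[u-f']\big)\vee[y]=[y]\enspace,$$
so $y$ is in the relative interior of $F$.

Suppose that $f\neq f'$.
Then $f'-f\notin F$ by the maximality of $f$, whereas $f'\in F$.
So $y=f'-\lambda f$ lies on the relative boundary of $F$ for some $\lambda\in[0,1)$.
Yet $y+(u-f')=u-\lambda f\geq(1-\lambda)u$ is a unit, a contradiction.
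\end{proof}

These two lemmas prove part (a).
Simplicial cones clearly satisfy U, so part (b) reduces to the next statement.

\begin{lemma}
A polyhedral cone that satisfies U for some unit is simplicial.
\end{lemma}

\begin{proof}
All faces are exposed, so S holds by Proposition~\ref{pro:S}.
Take a chain of faces $\{0\}=F_0\subset\dots\subset F_n=K$ with $\dim F_k=k$.
The effects $q_k=p_{F_k}-p_{F_{k-1}}$, $1\leq k\leq n$, add up to $u$.
If $q_k\leq\theta u$ for some $\theta\in(0,1)$, then $q_k\leq\theta p_{F_k}$.
This gives $(1-\theta)p_{F_k}\leq p_{F_{k-1}}$, which is impossible.
Hence some state $\omega_k$ takes the value $1$ at $q_k$, and therefore vanishes at the other $q_l$.
So the $q_k$ form a basis whose dual basis consists of positive forms, and they generate $K$.
\end{proof}

\subsection{Examples}

Our first example shows that U is strictly weaker than S.
Take a norm on $\IR^2$ that is smooth but not strictly convex, and let $K=\{(\lambda,\xi)\mid\lVert\xi\rVert\leq\lambda\}$ and $u=(1,0)$.
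The nontrivial exposed faces of $K$ are the cones over the proper exposed faces of the unit ball, and the latter are pairwise disjoint by smoothness.
A decomposition of $u$ into two boundary vectors has the form $\frac12(1,\xi)+\frac12(1,-\xi)$ with $\lVert\xi\rVert=1$.
So the cone over a face $P$ has exactly one complement, the cone over $-P$.
When $P$ is a segment, there are several decompositions, and S fails.
On this cone, the algorithm achieves asymptotic consensus in the decentralized model, yet it can diverge once D1 is removed.

The second example shows that compactness of the set of operators cannot replace A3.
Use the Euclidean norm in the preceding construction, so that S holds.
Let $P_\phi$ keep $\lambda$ and project $\xi$ orthogonally on the line of angle $\phi$.
All these operators preserve the faithful state $(\lambda,\xi)\mapsto\lambda$.
Applying $P_{2\pi k/l}$ for $k=1,\dots,l$ multiplies a horizontal vector $\xi$ by $\cos^l(2\pi/l)$.
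The product of these factors over $l=4^n$, $n\geq2$, is positive.
Approximate each $P_\phi$ by a power of $(I+P_\phi)/2$, with errors of small total sum.
The resulting sequence satisfies A1, A2, D1 and D2, but does not achieve asymptotic consensus.

The last example shows that one agent would not suffice in Theorem~\ref{thm:decent}(2).
Let $K$ consist of the affine functions that are nonnegative on a Reuleaux triangle, with $u=1$.
The functions that vanish at a given vertex form an exposed face.
Each interior point of the opposite arc gives a different complement of this face, so U fails.
As the triangle has constant width, $\lVert x\rVert_\bot$ is proportional to the Euclidean length of the gradient of $x$.
An operator that satisfies A1 and A2 thus acts on gradients as a proper convex combination of the identity and a Euclidean contraction, hence as a paracontraction.
If $N=1$ and $A(t)$ takes finitely many values, the gradient of $x(t)$ converges, since products of finitely many linear paracontractions for a common norm converge~\cite{EKN90}.
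The minimum of $x(t)$ on the triangle converges to $m$, so $x(t)$ tends to some $y$.
This limit is fixed by $A(t)$ for all large $t$, and so the face $\supp{y-mu}\neq K$ is invariant under these operators.
Under D1, it follows that $y=mu$.

\end{document}
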